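# The Limits of Reliable Inference in Combinatorial Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the occlusion model of Blum and Ravichandran, an image is formed by stacking $k$ strings from a $w$-well-structured dictionary. Their inference algorithm never misattributes a pixel and abstains on about $4wk^2$ pixels. We determine how far this guarantee can be improved. If $E$ mistakes are allowed, the optimal number of abstentions is
$$(w-1)\Big(k-\frac{E}{2(w-1)}\Big)_+^2\pm O(wk).$$
The upper bound is attained in polynomial time, and the lower bound holds for all algorithms. Thus $O(wk)$ mistakes suffice to label every pixel, but certainty costs $(w-1)k^2$ pixels. A cost of order $wk^2$ persists for typical images over a random dictionary. We then consider $\epsilon$-strongly well-structured objects and an adversary who corrupts an $\alpha$ fraction of every window. We raise the tolerable rate from $\epsilon/4$ to the optimal $\epsilon/2$. For small $\epsilon$, we find the cost of certainty up to constants at every rate below this threshold.

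## 1 Introduction

An explanation of data in terms of a few components is most useful when we know which parts of it can be trusted. Blum and Ravichandran (2025) introduced a model in which this can be studied exactly. Strings called *objects* are laid on a one-dimensional canvas, and nearer objects hide farther ones. Given the image and the dictionary, the *inference* task is to name the object behind each pixel.

They give two guarantees for well-structured objects (their Sections 4.2 and 4.3). If no substring of length $w$ occurs twice in the dictionary, their algorithm is never wrong and answers "I don't know" on at most $4k^2w+2kw$ pixels. Suppose instead that such substrings are at relative distance more than $\epsilon$, and an adversary corrupts a fraction $\alpha<\epsilon/4$ of each window of length $W$. Then their algorithm explains all but $O(k^2\max\{w,W\})$ pixels.

The $k^2$ looks like an artifact, since two explanations of one noiseless image can disagree on only $O(wk)$ pixels. In this work, we show that it is necessary. Spare objects can be stacked so that their exposed ends imitate a long piece of another object. The spare objects can be spent at any one of many places, and an algorithm that is never wrong must abstain at all of them.

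Our main contributions are:

- we find the optimal trade-off between mistakes and abstentions in the noiseless setting, up to an additive $O(wk)$.
- we show that $\Omega(wk^2)$ abstentions are needed even when the dictionary and the image are random.
- we show that the noise threshold is $\epsilon/2$, and we determine the number of abstentions below it. For objects of equal length and $w\ll W\ll kw$, this number is asymptotic to $\frac{\epsilon(1-\epsilon)}{2(\epsilon-2\alpha)}\,wk^2$.
- we give a polynomial-time algorithm that, with two simple variants, attains all our upper bounds.

Section 2 fixes the model, Section 3 gives the algorithm, and Section 4 gives the matching lower bounds. Complete proofs are in the appendices.

**Related Work.** The closest work is that of Blum and Ravichandran (2025), and we know of no later improvement to their inference guarantees or lower bound for them. We take from them the plan of finding long matches and trimming their ends, and the observation that wrongly attributed pixels lie at the ends of a match. They also use stacked objects to spell out a string, in an example against exact matching. Our additions are the accounting that determines how much to trim, the analysis of noise up to the threshold, and the constructions.

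Prediction that may abstain but may not err goes back to Rivest and Sloan (1988). Sayedi, Zadimoghaddam and Blum (2010) trade mistakes against abstentions in online learning. Balcan, Blum, Hanneke and Sharma (2022) characterize reliable prediction under data poisoning by agreement regions. Our lower bounds follow the same principle, and use the same standard device of placing the observation halfway between two hypotheses.

Coding against sliding-window adversaries is studied by Gelles, Ostrovsky and Roytman (2020) and Dey et al. (2025). The double count in Lemma A.1 is the well-known one for Problem 2 of the 1977 International Mathematical Olympiad. Mahncke et al. (2025) study Bayesian segmentation in the related dead leaves model.

## 2 Notation, Preliminaries, and Definitions

### 2.1 Notation

Intervals are sets of consecutive integers, and a *$w$-window* is an interval of size $w$. The canvas is $[1,d]$, with $d\ge\max\{w,W\}$. The dictionary has $m$ objects of length at most $s$. We write $x_+=\max\{x,0\}$.

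### 2.2 Structural Properties

**Definition 2.1 (Separated dictionary).** Let $1\le D<w$. A dictionary is *$(w,D)$-separated* if all objects have length at least $w$, and any two substrings of length $w$, taken from different objects or different positions of one object, differ in at least $D$ places. We write $a=w-D$.

Being $w$-well-structured is the case $D=1$. Being $\epsilon$-strongly, $w$-well-structured is the case $D=\lfloor\epsilon w\rfloor+1$.

### 2.3 Image Generation

A *placement* is an object together with a position. Its *extent* is the interval it occupies. A *source* is a placement or the background. The background has the canvas as its extent and has a color that no object uses. Distinct sources therefore differ in at least $D$ pixels of any $w$-window contained in both extents.

A *scene* is a list of at most $k$ distinct placements, ordered front to back, followed by the background. The *owner* of a pixel is the frontmost source covering it, and the owner's color appears in the *clean image*. A placement is *fully visible* if it owns its whole extent. A *pure segment* is a maximal interval with one owner. Every change of owner occurs at an end of a placement, so there are at most $2k+1$ pure segments.

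An adversary turns the clean image into the *observed image* by changing at most $A=\lfloor\alpha W\rfloor$ pixels in every $W$-window. The noiseless setting is $A=0$, $W=1$. We assume that objects have length at least $w+W-1$. Without noise this adds nothing. With noise, Blum and Ravichandran likewise require objects to be much longer than $w$ and $W$.

The results depend on the noise through
$$\rho=\frac{2A/W}{D/w}\qquad\text{and, when }\rho<1,\qquad \lambda=\min\Big\{\frac{a}{1-\rho},\;w+W-2\Big\},\quad \beta=2(w+\rho W).$$
For $\epsilon$-strongly well-structured objects and $\alpha>0$, we have $\rho<2\alpha/\epsilon$, and $\rho\to2\alpha/\epsilon$ as $w,W\to\infty$. In the noiseless well-structured setting, $\lambda=w-1$.

### 2.4 Formal Statement of the Problem

An algorithm receives the dictionary, the parameters and the observed image. At each pixel it names a source or *abstains*. Naming a source other than the owner is a *mistake*.

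Consider possibly randomized algorithms that make at most $E$ mistakes in expectation, for every scene and every corruption. Let $U_2(E)$ be the least worst-case expected number of abstentions such an algorithm can guarantee, over all canvases and all $(w,D)$-separated dictionaries. Let $U_1(E)$ be the same quantity for dictionaries whose objects have equal length. For $\nu\in\{1,2\}$, define
$$\Phi_\nu(E)=\frac{\nu\lambda}{2}\Big(k-\frac{E}{\nu\lambda}\Big)_+^2 .$$

## 3 An Algorithm for Inference

**Definition 3.1 (Fit).** A source *fits* an interval $J$ of the canvas if its extent contains $J$ and, on each subinterval of $J$ of size at most $W$, it differs from the observed image in at most $A$ pixels.

An owner fits its pure segment, and a source that fits $J$ fits every subinterval of $J$.

**Brief Description of Algorithm.** We parse the image greedily into blocks. Each long block accounts for part of the budget of $k$ objects. Only the rest of the budget is available for imitation, and this determines how much we trim.

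> **Algorithm 1: Parse and Trim**
>
> 1. From left to right, cut the canvas into *blocks*, each time taking the longest interval that some source fits. For each block $J$, fix such a source $\pi_J$. Call these sources *listed*.
> 2. If $\nu=1$, set aside the blocks whose source is the background. Label each as background, except for $2A$ pixels at each end.
> 3. Of the remaining blocks, discard as many of the shortest as possible, subject to their total length being at most $(4k+1)(w+W)$. Let $N$ be the number kept.
> 4. Set $y=\big(k-\frac{N-1}{\nu}-\frac{E}{\nu\lambda}\big)_+$.
> 5. For each kept block $J$, let $e_J$ count the first and last pixels of listed placements that lie in $J$, with multiplicity. Label $J$ with $\pi_J$, except for $\lceil\lambda(y+e_J+2)+\beta\rceil$ pixels at each end.
> 6. Abstain on all other pixels.

**Theorem 3.1.** *Let $\rho<1$. Take $\nu=2$, or $\nu=1$ if all objects have equal length. The following hold, in polynomial time.*

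1. *Algorithm 1 makes at most $E$ mistakes and at most $\Phi_\nu(E)+O(k(w+W))$ abstentions.*
2. *Skipping steps 2 and 3 and setting $y=k$ gives no mistakes and $O(k^2\lambda+k\rho W)+O(kw)$ abstentions.*
3. *Labeling every block $J$ with $\pi_J$ gives no abstentions and $O(k(w+\rho W))$ mistakes.*

**Proof Outline.** The pixels of a block that $\pi_J$ does not own form a prefix and a suffix. Each is a staircase of overlapping objects, and $t$ steps span at most $\lambda t+\beta$ pixels. The $N$ kept blocks tie up at least $(N-1)/\nu$ objects, which bounds the number available as steps. The trimming costs about $2\lambda Ny$ pixels, and maximizing over $N$ gives $\Phi_\nu(E)$. See Appendix A.

## 4 Lower Bounds

Throughout this section $k\ge3$ and $w\ge8D$. The scenes we construct in Theorems 4.1 and 4.3 have exactly $k$ distinct objects, all inside the canvas. They are therefore legal in both the open room and closed room models of Blum and Ravichandran.

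### 4.1 Well-Structured Objects

**Theorem 4.1.** *In the noiseless setting with $w$-well-structured objects, for every $E\ge0$ and $\nu\in\{1,2\}$,*
$$\Phi_\nu(E)-\nu(w-1)k\;\le\;U_\nu(E)\;\le\;\Phi_\nu(E)+O(wk).$$
*In particular, $U_2(0)=(w-1)k^2\pm O(wk)$ and $U_1(0)=\frac12(w-1)k^2\pm O(wk)$. The lower bounds hold with two object colors once $w\ge C\log k$, for an absolute constant $C$.*

So the constant $4$ in the original guarantee can be replaced by $1$ and by nothing smaller. Moreover, $o(wk)$ mistakes buy no first-order saving.

**Proof Outline.** We place $j$ objects on one long object, creating $2j$ boundaries. At any one boundary, the other $t=k-j-1$ objects can be nested so that each shows $w-1$ pixels on either side, leaving the image unchanged. This makes $4jt(w-1)$ pixels ambiguous, which is about $(w-1)k^2$ for $j\approx k/2$. The hidden parts of the objects are colored to make the dictionary well-structured. See Appendices B.1–B.4.

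### 4.2 Random Objects

The quadratic loss does not need a specially designed dictionary or image.

**Theorem 4.2.** *Fix the number $c\ge2$ of colors. Let $m\ge k^2$, $k\log_c m\le s\le m$, $d=ks$ and $w=\lceil5\log_c m\rceil$. Draw $m$ uniformly random objects of length $s$. Choose $k$ distinct objects and place them independently and uniformly, in either room, with any depth order independent of the positions. With probability $1-o(1)$ as $k\to\infty$, the dictionary is $w$-well-structured, and every algorithm that makes no mistake on any scene of $k$ distinct objects abstains on $\Omega(wk^2)$ pixels of the resulting noiseless image.*

**Proof Outline.** A typical scene has $\Omega(k)$ completely hidden objects and $\Omega(k)$ usable boundaries. Every string of length $\frac13\log_c m$ is a suffix of many objects, so the hidden objects can be exchanged for a staircase at any of these boundaries. See Appendix B.5.

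### 4.3 Noisy Image Generation

**Theorem 4.3.** *Let $\nu\in\{1,2\}$.*

1. *If $\rho\ge1$, then $U_\nu(E)=\infty$ for every $E$. Indeed, for every $d\ge w+W-1$, there are two scenes with the same observed image that disagree on the owner of every pixel.*
2. *If $\rho<1$ and $E\le(k\lambda+\rho W)/132$, then $U_\nu(E)=\Theta(k^2\lambda+k\rho W)$.*
3. *If $\rho<1$, the optimal number of mistakes for an algorithm that never abstains is $\Theta(k(w+\rho W))$.*
4. *If $\rho<1$, $w/(1-\rho)=o(W)$ and $W=o(kw)$, then $U_1(E)=\Phi_1(E)\pm o(\lambda k^2)$.*

*The implied constants are absolute. Two object colors suffice once $w\ge C\log(kW)$, or $w\ge C\log(kd)$ in part 1.*

Thus inference is possible for every $\alpha\le\epsilon/2$, and impossible for any fixed $\alpha>\epsilon/2$ once $w$ and $W$ are large. In the original range $\alpha<\epsilon/4$, the bound $O(k^2\max\{w,W\})$ improves to $O(k^2w+k\alpha W/\epsilon)$. Near the threshold, the coefficient of $k^2$ grows like $w/(1-\rho)$ until it saturates at order $w+W$. Part 4 gives the formula in the introduction, for fixed $\epsilon<1/8$ and $\alpha<\epsilon/2$ as $w\to\infty$.

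**Proof Outline.** A step of length $x$ must differ from the object it imitates in about $(D/w)(x-a)$ pixels. Two explanations of the same observation can absorb $2A/W$ differences per pixel. Equating these gives $x=a/(1-\rho)$. We build periodic staircases that come close to this balance. See Appendices B.3 and B.4.

## 5 Discussion

In this model, the cost of guessing is linear in $k$ and the cost of certainty is quadratic. Our lower bounds concern guarantees that hold for every scene, as the original ones do. The competing scenes in Theorem 4.2 may be very unlikely, so that theorem does not constrain algorithms allowed to fail on rare scenes.

We have not determined the additive $O(wk)$ term in Theorem 4.1. With noise, the leading constant is known only in the regime of Theorem 4.3(4), and the lower bounds assume $D\le w/8$.

## Appendix A: Proofs for the Inference Algorithm

Throughout this appendix, $\rho<1$ and the true scene is fixed.

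### A.1 How Far a Wrong Source Can Fit

**Lemma A.1.** *If two distinct sources fit $J$, then $|J|\le\min\{w+W-2,\beta\}$.*

*Proof.* Number the pixels of $J$ from $0$, and let $z(x)\in\{0,1\}$ indicate that the sources differ at $x$. Every $w$-window of $J$ has at least $D$ ones. Every subinterval of size at most $W$ has at most $2A$ ones. If $|J|\ge w+W-1$, summing in the two orders gives
$$WD\le\sum_{i=0}^{w-1}\sum_{j=0}^{W-1}z(i+j)\le2Aw,$$
contradicting $\rho<1$. This proves the first bound, which implies the second when $\rho\ge1/2$.

If $\rho<1/2$, use $D\lfloor|J|/w\rfloor\le2A\lceil|J|/W\rceil$. It gives $|J|-w\le\rho(|J|+W)$, so $|J|\le\beta$. ∎

**Lemma A.2.** *Suppose $\pi$ fits $J$, and $J$ meets at most $t$ pure segments, none owned by $\pi$. Then $|J|\le\lambda t+\beta$.*

*Proof.* Lemma A.1 gives $|J|\le t(w+W-2)$, so it suffices to prove $|J|\le at/(1-\rho)+\beta$. Remove $w$ pixels from each end of $J$. We may assume that this leaves an interval $J'$ of size $L>0$.

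Consider a subinterval of $J'$ of size at most $w$ with a single owner $\sigma$. It extends to a $w$-window inside the extent of $\sigma$. That window lies in $J$, hence in the extent of $\pi$. So $\sigma$ and $\pi$ agree on at most $a$ pixels of the subinterval.

Consequently, on a subinterval of $J'$ with a single owner and size $x=qw+r$, where $0\le r<w$, the clean image differs from $\pi$ in at least
$$qD+(r-a)_+\ge(D/w)(x-a)$$
pixels. On the other hand, the clean image and $\pi$ differ in at most $2A$ pixels of any subinterval of size at most $W$. Every subinterval of $J'$ of size $L'$ therefore satisfies
$$L'-at\le\rho W\lceil L'/W\rceil .$$
If $\rho\le1/2$, take $L'=L$ to get $L\le(at+\rho W)/(1-\rho)$. If $\rho>1/2$, take $L'=W\lfloor L/W\rfloor$ to get $L\le at/(1-\rho)+W$. In both cases $L\le at/(1-\rho)+2\rho W$. ∎

### A.2 The Shape of a Block

**Lemma A.3.** *Suppose $\pi$ fits $J$. Let $G_1,\dots,G_r$ be the nonempty intersections of $J$ with pure segments, from left to right, with owners $\sigma_1,\dots,\sigma_r$. There is an index $v$ such that:*

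1. *for $i<v$, the extent of $\sigma_i$ ends at the last pixel of $G_i$;*
2. *for $i>v$, the extent of $\sigma_i$ begins at the first pixel of $G_i$;*
3. *$\sigma_i\ne\pi$ for $i\ne v$;*
4. *$\sigma_i$ is not fully visible if $i\notin\{1,v,r\}$.*

*Proof.* If $\sigma_i$ is in front of $\sigma_{i+1}$, its extent ends with $G_i$, since otherwise it would hide the first pixel of $G_{i+1}$. The symmetric statement holds for $\sigma_{i-1}$.

Suppose some $\sigma_i$ with $1<i<r$ is in front of both neighbors. Its extent is then $G_i$, which does not contain $J$, so $\sigma_i\ne\pi$. Both sources fit $G_i$, and $|G_i|\ge w+W-1$ because $G_i$ is a whole object. This contradicts Lemma A.1.

The owners therefore recede up to some index $v$ and then advance, which gives (1) and (2). Part (3) follows because the extent of $\pi$ contains $J$. In (4), $G_i$ is a whole pure segment, and by Lemma A.1 it is shorter than any object. ∎

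**Lemma A.4.** *If a source owns two different pure segments, some fully visible placement lies strictly between them. In particular, if all objects have equal length, each placement owns at most one pure segment.*

*Proof.* Call the source $\pi$. It covers every pixel between the segments but does not own all of them. Let $\sigma$ be the frontmost placement covering any of those pixels. It is in front of $\pi$, so it avoids both segments and lies between them. By its choice it is fully visible. If $\pi$ is a placement, then $\sigma$ is strictly shorter than $\pi$. ∎

### A.3 Counting Spare Objects

Each block reaches at least to the end of the pure segment in which it starts. So there are at most $2k+1$ blocks. Together, the blocks and the pure segments cut the canvas into at most $4k+1$ intervals, which we call *cells*.

Call a placement of the true scene an *impostor* if it is neither listed nor fully visible. Let $p$ be the number of impostors.

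**Lemma A.5.** $p\le k-(N-1)/\nu$.

*Proof.* Consider the blocks that enter step 3. Call such a block $J$ *confirmed* if $\pi_J$ owns $W$ consecutive pixels of $J$.

A cell of an unconfirmed block has size less than $W$ if $\pi_J$ owns it, and at most $w+W-2$ otherwise. So the unconfirmed blocks have total length at most $(4k+1)(w+W)$. Step 3 discards at least as many blocks as are unconfirmed, and hence at least $N$ blocks are confirmed.

For each confirmed block, choose a pure segment that confirms it. These segments are distinct. Indeed, if $G$ confirmed both $J$ and a later block, it would contain the last $W$ pixels of $J$ and the next pixel $x$. Every subinterval of $J\cup\{x\}$ of size at most $W$ would lie in $J$ or in $G$. Then $\pi_J$ would fit $J\cup\{x\}$, contradicting the maximality of $J$.

We thus have at least $N$ pure segments with listed owners. If $\nu=1$, these owners are placements, and they are distinct by Lemma A.4. So $p\le k-N$.

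If $\nu=2$, delete the impostors from the scene. The chosen segments keep their owners. Any two with the same owner are still separated by the fully visible placement of Lemma A.4. The new scene has at most $k-p$ placements and at least $N$ pure segments, so $N\le2(k-p)+1$. ∎

### A.4 Proof of Theorem 3.1

**Mistakes.** Apply Lemma A.3 to a kept block $J$. Let $p_J^L$ be the number of impostors among the $\sigma_i$ with $1<i<v$. Let $p_J^R$ be the number among those with $v<i<r$. Every other owner in these two ranges is listed and has an endpoint in $J$.

The pixels not owned by $\pi_J$ therefore lie in a prefix meeting at most $2+e_J+p_J^L$ pure segments and a suffix meeting at most $2+e_J+p_J^R$. Here $G_v$ is included in the prefix if $\sigma_v\ne\pi_J$. By Lemma A.2, the number of mistakes in $J$ is at most
$$\lambda(p_J^L-y)_++\lambda(p_J^R-y)_+ .$$

A placement has one last pixel and one first pixel, so $\sum_Jp_J^L\le p$ and $\sum_Jp_J^R\le p$. If $\nu=1$, a placement owns at most one pure segment, so the two sums together are at most $p$. Since $y\ge0$, the total number of mistakes in kept blocks is at most $\nu\lambda(p-y)_+$. By Lemma A.5, this is at most $E$.

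Now consider a block set aside in step 2. By Lemma A.3, the pixels owned by objects form a prefix and a suffix. On these, the clean image differs from the background at every pixel. As $2A<W$, each has at most $2A$ pixels, so no mistake is made.

**Abstentions.** Put $K=k-E/(\nu\lambda)$. We have $\sum_Je_J\le4k+2$, $\lambda\le w+W$ and $\beta\le2(w+W)$. So the algorithm abstains on at most $2\lambda Ny+O(k(w+W))$ pixels. Moreover,
$$2\lambda Ny=2\lambda N\Big(K+\frac1\nu-\frac N\nu\Big)_+\le\frac{\nu\lambda}{2}\Big(K+\frac1\nu\Big)_+^2\le\Phi_\nu(E)+O(\lambda k).$$

**Variants.** With $y=k\ge p$, the same analysis gives no mistakes. The number of abstentions is then $O(k(\lambda k+\beta))$. Without trimming, each mislabeled cell has size at most $\beta$ by Lemma A.1, giving at most $(4k+1)\beta$ mistakes.

**Runtime.** At most $m(d+s)+1$ sources meet the canvas. Each is scanned once per block. ∎

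## Appendix B: Proofs for the Lower Bounds

### B.1 Two Tools

**Lemma B.1.** *Suppose scenes $S_0,\dots,S_n$ can produce the same observed image. Let $R_1,\dots,R_n$ be disjoint sets of $h$ pixels, such that $S_0$ and $S_i$ disagree on the owner of every pixel of $R_i$. An algorithm making at most $E$ expected mistakes on each scene abstains on at least $nh-(n+1)E$ pixels in expectation.*

*Proof.* The output has the same distribution for all these scenes. A label in $R_i$ is a mistake for $S_0$ or for $S_i$. So at most $(n+1)E$ pixels of $\bigcup_iR_i$ are labeled in expectation. ∎

We describe objects by *templates*. A template is an interval of size at least $w$ in which each position is marked $0$, marked $1$, or *free*. To color a family of templates, we give each position $x$ two distinct colors $X_0(x)$ and $X_1(x)$. A position marked $i$ receives $X_i(x)$, and free entries are colored separately. Each template becomes an object, which we place on the template's interval.

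**Lemma B.2.** *Suppose that for any two templates and any $w$-window contained in both, one of the following holds:*

*(i) at least $D$ positions are marked $0$ in one template and $1$ in the other;*

*(ii) at least $w/2$ positions are free in at least one of them.*

*Then the templates can be colored to form a $(w,D)$-separated dictionary. Two colors suffice if $w\ge32\ln M$, where $M$ is their total length.*

*Proof.* With unlimited colors, use a new color for every $X_i(x)$ and every free entry. Windows at different positions then differ everywhere. Windows at the same position differ in at least $D$ places by (i) or (ii).

With two colors, choose all $X_0(x)$ and all free entries as independent uniform bits, and set $X_1=1-X_0$. Compare windows starting at $x<x'$. The comparison at offset $i$ involves a random bit attached to position $x'+i$, which no earlier comparison involves. So the $w$ differences are independent uniform bits.

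For windows at the same position, either (i) holds or at least $w/2$ of the differences are independent uniform bits. Since $D\le w/8$, Hoeffding's inequality bounds the failure probability of any pair by $e^{-w/16}$. There are fewer than $M^2/2$ pairs, so some coloring succeeds. ∎

### B.2 Nested Objects

**Lemma B.3.** *In the noiseless setting with $D=1$, let $j,t\ge1$ and $j+t+1=k$. There is a well-structured dictionary for which Lemma B.1 applies with $n=2j$ and $h=2ta$.*

*Proof.* Let $u=2ta$. Divide $(0,(2j+1)u]$ into consecutive *zones* of size $u$, numbered $0,\dots,2j$. We give each template an extent and a subset $V$ of that extent:

- $B$ extends over all zones, and $V(B)$ is the union of the even zones.
- For $1\le i\le j$, the extent of $T_i$ and the set $V(T_i)$ both equal zone $2i-1$.
- For $b\in\{u,2u,\dots,2ju\}$ and $1\le i\le t$, the extent of $F_{b,i}$ is $(b-ia,b+ia]$. The set $V(F_{b,i})$ consists of its first $a$ and last $a$ positions.

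In each template, mark $V$ with $0$. Mark with $1$ the *guards*, meaning the positions of the extent that are outside $V$ and adjacent to it. All other positions are free.

We check the hypothesis of Lemma B.2 for templates $\sigma,\tau$ and a window $Y$ contained in both.

First suppose $Y$ misses $V(\sigma)\cap V(\tau)$. A position of $Y$ marked in both templates is then a guard of one of them. Guards of one template are at least $2a-1\ge w$ apart. So there are at most two such positions, and (ii) holds.

Now suppose $Y$ meets $V(\sigma)\cap V(\tau)$. Then one template is some $F_{b,i}$, the other is $B$ or some $T_{i'}$, and $V(\sigma)\cap V(\tau)$ is an interval of size $a=w-1$. So $Y$ contains a position $x$ just outside that interval. This position is marked in both templates, and it is not marked $0$ in both.

Nor is $x$ a guard of both. The $T_{i'}$ have no guards, and every guard of $B$ is an end of a zone. The template $F_{b,i}$ has guards only if $i\ge2$, namely $b-(i-1)a+1$ and $b+(i-1)a$, and these are not ends of zones. Hence (i) holds.

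Let $S_0$ consist, from front to back, of the $T_i$, then $B$, then $F_{u,1},\dots,F_{u,t}$. The last $t$ objects are hidden. For each boundary $b$, let $S_b$ consist of $F_{b,1},\dots,F_{b,t}$, then the $T_i$, then $B$.

In all these scenes, an object owns only positions that it marks $0$. So they all produce $X_0$ on the zones. The sets $R_b=(b-ta,b+ta]$ are disjoint, and $S_0$ and $S_b$ disagree on every owner in $R_b$. ∎

### B.3 Staircases

A *$t$-step profile* is a binary string $z$ cut into $t$ nonempty pieces, such that:

- each piece is a prefix of $(0^a1^D)^\infty$;
- any at most $W$ consecutive positions of $z$ contain at most $2A$ ones.

Assigning the ones of $z$ alternately to two strings gives $z=z'+z''$. Each of $z'$ and $z''$ has at most $A$ ones in any at most $W$ consecutive positions.

**Lemma B.4.** *Let $z$ be a $t$-step profile of length $h$, let $j\ge1$, and let $j+t+1=k$. There is a separated dictionary of equal-length objects for which Lemma B.1 applies with this $h$ and $n=j$. If $z$ begins with $W$ zeros, we may take $n=2j$.*

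*Proof.* Let the pieces of $z$ end at $h_1<\dots<h_t=h$, put $h_0=0$, and set $s=2h+W+w$. For $0\le i\le j$, let $T_i$ have extent $(is,(i+1)s]$ and be marked $0$ throughout.

For $1\le i\le j$ and $1\le r\le t$, put $b=is$. Let $F^+_{i,r}$ be the template of length $s$ ending at $b+h_r$. Mark its last $h_r-h_{r-1}$ positions with the $r$th piece of $z$. Mark the preceding $D$ positions, its *guard*, with $1$. Leave the rest free. Let $F^-_{i,r}$ be its mirror image about $b+\frac12$.

We check the hypothesis of Lemma B.2. Distinct $T_i$ share no window.

Compare $F^+_{i,r}$ with some $T_{i'}$. The marked part of $F^+_{i,r}$ is a suffix of its extent and reads as a prefix of $(1^D0^a)^\infty$. If (ii) fails for a window, that window contains more than $w/2\ge D$ marked positions. It then either lies within the marked part or contains the entire guard. In both cases it contains at least $D$ ones, giving (i). The argument for $F^-_{i,r}$ is symmetric.

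Two $F$ templates have at most $2D\le w/2$ marked positions in common, giving (ii). Indeed, at different boundaries they have none. At the same boundary and with the same sign, the common positions lie in the guard of the later step. With opposite signs, they lie in $(b-D,b+D]$.

Let $S_0$ consist of the $T_i$, with $F^+_{1,1},\dots,F^+_{1,t}$ hidden behind them. Its clean image is $X_0$.

Let $S_i^+$ consist of $T_{i-1}$, then $F^+_{i,1},\dots,F^+_{i,t}$, then the other $T$'s. Each $F^+_{i,r}$ shows exactly its piece of $z$. So the clean image follows the pattern $z$ on $R_i^+=(is,is+h]$ and equals $X_0$ on the rest of the $T$'s.

Let the observed image follow $z'$ on every $R_i^+$ and agree with $S_0$ elsewhere. It arises from $S_0$ by corrupting according to $z'$ on each region. It arises from $S_i^+$ by using $z''$ on $R_i^+$ and $z'$ on the other regions. No $W$-window meets two regions, so these corruptions are legal. This gives $n=j$.

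If $z$ begins with $W$ zeros, also use the mirrored regions $R_i^-=(is-h,is]$ and the mirrored scenes $S_i^-$, which have $T_i$ in front. Put the mirror image of $z'$ on each $R_i^-$. No $W$-window contains corrupted pixels from two regions, so the same argument gives $n=2j$. ∎

**Lemma B.5.** *Let $\rho<1$ and $\lambda'=\big(\frac{1-\rho}{a}+\frac3W\big)^{-1}$. For every $t\ge1$, there is a $t$-step profile of length $h$ with $h\ge t\lambda'$ and $h\ge(t\lambda+\rho W)/11$.*

*Proof.* One profile is $0^{ta}$, cut into equal pieces. For a second, put $g=\lfloor2A/D\rfloor$ and $f=W-gw$. Since $\rho W-w<gw\le\rho W$, we have $0<f<(1-\rho)W+w$.

Consider the periodic string with period $(0^a1^D)^g0^f$. Each $W$-window has exactly $gD\le2A$ ones. Cut each period into $q=\lceil f/a\rceil$ pieces. The first is $(0^a1^D)^g0^{\min\{a,f\}}$. The others are runs of $a$ zeros, the last possibly shorter.

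Piece lengths do not increase within a period, so the first $t$ pieces have total length at least $tW/q$. As $w\le2a$, we have $q\le(1-\rho)W/a+3$. So this profile has length at least $t\lambda'$, and also at least $gw$.

Take the longer of the two profiles. Then
$$\frac ht\ge\max\Big\{\frac w2,\;\min\Big\{\frac{a}{2(1-\rho)},\frac W6\Big\}\Big\}\ge\frac\lambda8 ,$$
using $\max\{w/2,W/6\}\ge(w+W)/8$. Also $\rho W<gw+w\le3h$. Adding the two bounds gives $t\lambda+\rho W\le11h$. ∎

### B.4 Proofs of Theorems 4.1 and 4.3

The upper bounds follow from Theorem 3.1, since $\lambda\ge a\ge w/2$. In the constructions for $\rho<1$, the total template length is polynomial in $k$, $w$ and $W$. The claims about two colors therefore follow from Lemma B.2.

**Theorem 4.1.** Here $\lambda=a=w-1$. Put $K=k-E/(\nu\lambda)$. If $K<2$, the claimed lower bound is negative. Otherwise take $j=\lfloor K/2\rfloor$ and $t=k-1-j\ge1$.

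Use Lemma B.3 if $\nu=2$, and Lemma B.4 with $z=0^{ta}$ if $\nu=1$. Both give $n=2j$ and $h=\nu\lambda t$. By Lemma B.1,
$$U_\nu(E)\ge2j(\nu\lambda t-E)-E=\nu\lambda\big(2j(K-1-j)-(k-K)\big)\ge\nu\lambda\Big(\frac{K^2}{2}-k\Big).\tag{1}$$
The last step uses $|j-(K-1)/2|\le1/2$. ∎

**Theorem 4.3, part 1.** Let $z(x)=\lfloor xD/w\rfloor-\lfloor(x-1)D/w\rfloor$. Every $w$-window has exactly $D$ ones. Every $W$-window has at most $\lceil WD/w\rceil\le2A$ ones, because $\rho\ge1$.

On $[1,d]$, take one template marked $0$ throughout, one marked by $z$, and $k-1$ entirely free templates. Lemma B.2 applies. Put either of the first two objects in front of the free ones. Splitting $z=z'+z''$ as before, both scenes can be corrupted to the image with pattern $z'$. Lemma B.1 gives at least $d-2E$ abstentions, and $d$ is arbitrary.

**Part 2.** Take $t=\lfloor k/2\rfloor\ge k/3$ and $j=k-1-t\ge k/4$. Lemma B.5 gives $h\ge(k\lambda+\rho W)/33\ge4E$. By Lemmas B.4 and B.1,
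$$U_2(E)\ge U_1(E)\ge jh-(j+1)E\ge jh/2=\Omega(k^2\lambda+k\rho W).$$

**Part 3.** Use the templates in the proof of Lemma B.4 with $t=1$ and $j=\lfloor(k-1)/2\rfloor$. By Lemma B.5, $h=\Omega(w+\rho W)$. Compare the scene
$$T_0,\;F^+_{1,1},\;T_1,\;F^+_{2,1},\;\dots,\;F^+_{j,1},\;T_j$$
with the scene in which the same $F$'s lie behind all the $T$'s. If $k$ is even, add to both an entirely free template hidden behind $T_0$.

Both scenes can produce the observed image of Lemma B.4, and they disagree on the owners of $jh$ pixels. An algorithm that never abstains makes at least $jh/2$ expected mistakes on one of them.

**Part 4.** In this regime $\lambda=a/(1-\rho)$, $\lambda'=(1-o(1))\lambda$ and $\lceil W/a\rceil=o(k)$. Choose $K$, $j$ and $t$ as in (1), with $\nu=1$. The case $K<2$ is again trivial.

Form a profile from $\lceil W/a\rceil$ pieces $0^a$, followed by the profile of Lemma B.5 with $t-\lceil W/a\rceil$ steps. It begins with $W$ zeros and has length at least $\lambda t-o(\lambda k)$. Lemma B.4 gives $n=2j$, and the calculation in (1) gives $U_1(E)\ge\Phi_1(E)-o(\lambda k^2)$. The additive term in Theorem 3.1 is $O(k(w+W))=o(\lambda k^2)$. ∎

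### B.5 Proof of Theorem 4.2

**The dictionary.** Blum and Ravichandran (2025, Section 2.2) show that $m$ uniformly random objects of length $s\ge w$ are $w$-well-structured with probability at least $1-3m^2s^2/c^w$. Here this is at least $1-3/m$.

Let $\ell=\lfloor\frac13\log_cm\rfloor$. The number of objects with a given suffix of length $\ell$ is binomial. Its mean is at least $m^{2/3}$, which is at least $4k$ for large $k$. By the Chernoff and union bounds, with probability at least $1-m^{1/3}e^{-m^{2/3}/8}$, every string of length $\ell$ is a suffix of at least $2k$ objects.

**The scene.** Condition on the chosen objects and their depth order. Their first pixels are independent and uniform on a range that contains $[1,(k-1)s]$ and has size at most $(k+1)s$. Take $\lfloor(k-1)/4\rfloor$ disjoint intervals of size $4s$ in $[1,(k-1)s]$.

Call such an interval *good* if exactly three objects begin in it and they are arranged as follows. Their first pixels, relative to the interval, satisfy
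$$x_1\in(s,5s/4],\qquad x_2\in(5s/4,3s/2],\qquad x_3\in(7s/4,2s].$$
Among the three, the object at $x_1$ is in front and the object at $x_2$ is at the back.

For each triple of objects, exactly one assignment to the three slots has this depth order. So for large $k$, an interval is good with probability at least
$$\binom k3\Big(\frac{1}{5(k+1)}\Big)^3\Big(1-\frac4{k-1}\Big)^{k-3}=\Omega(1).$$
Moving one object changes the number of good intervals by at most $2$. By McDiarmid's inequality, there is an absolute constant $\gamma\in(0,1)$ such that, with probability $1-e^{-\Omega(k)}$, at least $t=\lceil\gamma k\rceil$ intervals are good.

**The competing scenes.** In a good interval, no other object meets any of the three. The object at $x_2$ is completely hidden. The object at $x_3$ owns the more than $s/2$ pixels that follow the end of the object at $x_1$.

Delete $t$ hidden objects from the scene, which leaves the image unchanged. Fix any good interval. Since $t\ell\le s/3$, we can cut the first $t\ell$ pixels owned by its object at $x_3$ into $t$ pieces of length $\ell$. For each piece, choose an object having that piece as a suffix. There are at least $2k$ candidates each time, so the choices can be distinct and outside the original scene.

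Align each suffix with its piece. Insert the new objects, in left-to-right order, directly behind the object at $x_1$. Each lies within the canvas and shows only its last $\ell$ pixels. The result is a scene of $k$ distinct objects with the same image and a different owner at each of these $t\ell$ pixels.

This can be done at every good interval. An algorithm that never errs must therefore abstain on at least $t^2\ell=\Omega(wk^2)$ pixels. ∎
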